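# On the Minimax Regret of Monotone Allocation in Adversarial Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bandit algorithm is monotone if raising the rewards of an arm never makes that arm less likely to be played. Truthful pay-per-click auctions need this property. For $k$ arms, $T$ rounds and adversarial clicks, the best known monotone allocation rule has regret $O(\sqrt{kT\log k})$, while unrestricted algorithms attain $\Theta(\sqrt{kT})$. We close this gap whenever $k$ and $T/k$ exceed a fixed power of $\log T$. The argument has two parts. First, we construct a screening procedure in which a higher reward can only improve the status of the rewarded arm and worsen that of the others. Second, we show that whenever the screening loses precision on the best arm, the algorithm has already earned enough to pay for the loss. The result is an exactly monotone rule, and a truthful auction, with regret $O(\sqrt{kT})$.

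**Index Terms.** Adversarial bandits, minimax regret, monotone allocation, sequential screening, truthful mechanisms.

## I. Introduction

A pay-per-click auction with $k$ advertisers runs for $T$ rounds. Each advertiser bids once, in advance. In every round an allocation rule shows one advertisement and sees whether it is clicked. The rule should collect nearly as much value as the best single advertisement, which is a bandit problem. It should also give an advertiser no fewer expected clicks when her bid rises, whatever the table of clicks. This requirement is called *ex-post monotonicity*. It is necessary for ex-post truthfulness, and by [1] it is also sufficient.

The problem goes back to [2], [3]. For adversarial clicks, [2] obtained regret $O((k\log k)^{1/3}T^{2/3})$. For stochastic clicks, [1] obtained $O(\sqrt{kT\log T})$. Slivkins [4] posed the problem of matching the regret of unrestricted bandit algorithms with monotone rules. The closest work to ours is [5], which attains $O(\sqrt{kT\log(2k)})$ for adversarial clicks and credits Omar with an $O(\sqrt T)$ bound for two arms. Monotonicity in each individual reward, which is stronger, is used in repeated contracting [6].

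The unrestricted minimax regret, however, is $\Theta(\sqrt{kT})$ [7], [8], so a factor $\sqrt{\log k}$ remains. The difficulty can be described informally. Among $k$ noisy estimates some look too good, so promising arms must be sampled more often. An arm far in the lead must also reduce the sampling of the others. A higher reward therefore changes the noise in competing estimates, and this can later hurt the rewarded arm.

Several known ideas help. Our sampling schedule is modeled on median elimination [9], and our tests are cumulative-sum tests [10]. Paying for reduced exploration out of negative regret appears in [11]. We select arms by following a perturbed leader [12] and use the usual potential argument [13]. What is new is an arrangement of these tools that preserves monotonicity. The proofs do not rely on [5].

### A. Main Results

Suppose that $k$ and $T/k$ are at least a fixed power of $\log T$.

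- We give a polynomial-time rule for which the probability of playing an arm in any round is nondecreasing in every reward of that arm.
- Its regret is $O(\sqrt{kT})$, which matches the lower bound of [7] for unrestricted algorithms.
- It yields a pay-per-click auction with the same regret that is truthful in expectation for every table of clicks.

The power of $\log T$ is large and has not been optimized. We claim no improvement outside this range.

### B. Paper Organization

Section II states the problem and the main theorem. Section III defines the rule. Section IV proves monotonicity, and Section V bounds the regret. Technical estimates are in the appendices.

## II. System and Problem Formulation

### A. Assumptions

**Assumption 2.1.** The rewards $r_t(j)\in[0,1]$ are fixed in advance. The rule knows $k$ and $T$. In round $t$ it plays an arm $I_t$ and observes only $r_t(I_t)$.

**Assumption 2.2.** Let $\Lambda=\lceil C_0\ln T\rceil$, where $C_0$ is a large absolute constant. We have $k\ge\Lambda^{2500}$ and $T\ge k\Lambda^{2500}$.

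### B. Objective

The regret is $\max_j\sum_t r_t(j)-\mathbb E\sum_t r_t(I_t)$.

**Definition 2.3.** A rule is *monotone* if $\Pr(I_t=i)$ is nondecreasing in $r_s(i)$ for all $s,t,i$ and all values of the other rewards.

**Theorem 2.4.** Under Assumptions 2.1 and 2.2, there is a polynomial-time monotone rule with regret $O(\sqrt{kT})$.

**Corollary 2.5.** For bids in $(0,1)$, there is an ex-post monotone allocation rule with welfare regret $O(\sqrt{kT})$. There is also an individually rational auction with this regret that is truthful in expectation for every table of clicks.

*Proof.* Use bid times click as the reward. A higher bid raises only the bidder's own rewards, so her expected clicks do not decrease. For any $\mu\in(0,1)$, the transformation of [1, Sec. 4] turns an ex-post monotone rule into an ex-post truthful, individually rational mechanism whose allocation agrees with the rule with probability at least $1-k\mu$. Take $\mu=1/(kT)$. ∎

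Call a quantity *negligible* if it is $O(T^{-10})$.

**Lemma 2.6.** It suffices to give a rule for binary rewards with regret $O(\sqrt{kT})$ such that changing one $r_s(i)$ from 0 to 1 lowers each $\Pr(I_t=i)$ by a negligible amount at most.

*Proof.* Consider an auxiliary rule that explores uniformly with probability $1/2$ in each round. Otherwise it plays $j$ with probability $1/k+(n_j-\bar n)/(2kT)$, where $n_j$ counts the successful explorations of $j$ and $\bar n$ is the average count. For $t>s$, the change raises its probability of playing $i$ by at least $1/(16k^2T)$.

Running the auxiliary rule with probability $1/T$ therefore gives exact monotonicity and adds at most 1 to the regret. Independent randomized rounding of the observed rewards extends both properties to $[0,1]$. ∎

### C. Parameters and Signals

From now on rewards are binary and are multiplied by $\nu=(kT)^{-1/2}$. The goal is regret $O(1)$.

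Fix a small absolute constant $\beta_0$ and a large absolute constant $C_1$. The constant $C_0$ is chosen last, and $O(\cdot)$ does not depend on it. Put
$$x_m=64^m,\qquad \beta_m=\beta_0256^{-m},\qquad \sigma_m=\beta_m^{-1/2},\qquad \theta_{m,n}=C_1\sigma_m(2/3)^n .$$
Let $N=\Lambda^{72}$ and $c=1/20$. Let $F=4^{n_0}$ be the least power of 4 above $\Lambda^{300}$. Each integer in the following table is the least $m$ for which $x_m$ reaches the value below it.

| $m_B$ | $m_Y$ | $m_C$ | $m_S$ | $m_R$ | $\bar m$ |
|---|---|---|---|---|---|
| $\Lambda^{26}$ | $\Lambda^{30}$ | $\Lambda^{51}$ | $\Lambda^{160}$ | $\Lambda^{170}$ | $20\sqrt{T/k}/N$ |

Set $m_W=m_S+1$, and write $x_B$ for $x_{m_B}$, and so on. Put $y=x_Y$, $H=\Lambda^3y$ and $h=\Lambda x_W$.

Draw disjoint uniformly random sets $P,Q$ of $F^5$ arms each, and a uniformly random $Q^-\subset Q$ of size $\Lambda^2F^4$. Arms in $P$ are *pilots*. Arms outside $P\cup Q$ are *ordinary*.

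Split the rounds into $N$ *epochs* of length at most $2T/N$. Within an epoch, time $t$ means that $t$ of its rounds are complete. Let $G_j(t)$ be the reward of $j$ since the start of the epoch, minus $h$ if $j$ is a pilot.

A *slot* belongs to an arm and has an intensity $\beta$. It fires with probability $q=\beta/k$ in each round. Its *signal* restarts at $G_j(0)$ in each epoch, and jumps by $\Delta=\nu/q$ when the slot fires and the reward is nonzero. The signal is thus an unbiased estimate of $G_j$. Reference signals are the one exception: they start at 0 and estimate $G_j-G_j(0)$.

| Slot | Arms | Intensity |
|---|---|---|
| monitor $M_j^m$, $m_B\le m\le\bar m+1$ | all | $1/(N\Lambda^{12}x_m)$ |
| base, $m_B\le m\le\bar m$ | all | $1/(N\Lambda^{12}x_m)$ |
| rough | non-pilots | $\beta_{m_C}$ |
| fine | non-pilots | $F$ |
| reference | $P\cup Q$ | $F$ |
| test $U_j^{m,n}$, $0\le m\le m_S$, $0\le n\le n_0$ | ordinary | $4^n\beta_m$ |

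Before each round the rule *requests* some slots, of total probability at most $1/3$. At most one requested slot fires. If one does, its arm is played, so requested signals are observed. Unrequested slots fire only in the analysis. Their joint law is arbitrary, provided each has conditional probability $q$.

For a slot let $\omega=(\beta N)^{-1/2}$ and $w=\Lambda\omega$. We write $w_m$ for monitor and base slots, $w_r$ for rough slots, $w_f$ for fine and reference slots, and $w_{m,n}$ for test slots. The parameters give
$$
\begin{gathered}
w_m=\Lambda^7\sqrt{x_m}\le\Lambda^{-6}x_m,\quad w_r\le1,\quad Nw_f\le\Lambda^{-100},\quad Nw_{m,n_0}\le1,\\
w_{m,0}=\Lambda^{-35}\sigma_m,\quad \theta_{m,n}\ge\Lambda^{-90},\quad \sigma_{m_C}\ge2H,\quad \sigma_{m_S+1}\ge2NH .
\end{gathered}\tag{1}
$$
Every slot has $\Delta\le\omega/\Lambda$, and monitor slots have $\Delta\le\omega_{m_B}/\Lambda$.

Let $\rho^+(t)$ and $\rho^-(t)$ be the $\Lambda$th and $F$th largest reference signals of the pilots. Let $\mu^+(t)$ and $\mu^-(t)$ be the largest reference signals in $Q$ and $Q^-$.

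**Lemma 2.7.** The following *good event* has probability $1-e^{-\Omega(\Lambda)}$, even if the firings of one round are fixed arbitrarily.

- **(G1)** Every signal stays within its $w$ of the quantity it estimates.
- **(G2)** At any time, rank the arms by their reward in the current epoch, breaking ties by label. Between 1 and $3\Lambda$ arms of $Q$ rank above the $\Lambda$th pilot. Above the $F$th pilot there are at least $F/3$ arms of $Q$, at least one arm of $Q^-$, and at most $2k/F^4$ arms in all.
- **(G3)** For each $m$ and $n<n_0$, there are at most $64^{-(n+1)}k$ arms for which the error of test slot $(m,n)$, accumulated over its requested rounds, ever exceeds $\theta_{m,n}/4$ in absolute value.

The proof is in Appendix A. All signals and potentials below are polynomially bounded in $T$, so events of probability $e^{-\Omega(\Lambda)}$ contribute negligibly. Pathwise statements are made on the good event.

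## III. The Allocation Rule

We first define the rule as though all signals were known. Proposition 3.5 shows that the requested signals suffice.

### A. Deficits

For a path $\phi$ and times $u\le v$ in one epoch, put
$$\langle\phi\rangle_\kappa(u,v)=\phi(v)+\kappa(\phi(v)-\phi(u)).$$
This is linear in $\phi$. Its maximum over $u$ is nondecreasing in $\kappa$. It does not decrease when an upward step is added to $\phi$.

We use two *profiles* $\kappa=(\kappa_l)$. The *weak* profile has $\kappa_l=\Lambda^{-4}$. The *strong* profile has $\kappa_l=\Lambda^{-3}$ for pilots and $\kappa_l=\Lambda^{-2}$ otherwise.

For a path $X$, let $D^m_\kappa(X;t)$ be the positive part of the largest of the terms
$$\langle M_l^{m'}-X\rangle_{\kappa_l(1+m'/\Lambda)}(u,v)-3w_{m'},\qquad m'>m,\quad u\le v\le t,\tag{2}$$
over all arms $l$. Its noiseless counterpart is
$$D^\circ_\kappa(X;t)=\max_{l,\ u\le v\le t}\big(\langle G_l-X\rangle_{\kappa_l}(u,v)\big)_+ .$$
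Write $D^m_\kappa(j)=D^m_\kappa(M^m_j)$ and $D^\circ_\kappa(j)=D^\circ_\kappa(G_j)$. We omit $t$ when it is clear.

*Level $m$ of arm $j$ is open* while $D^m_{\rm weak}(j)<x_m$. For an ordinary arm, let $K_j(t)$ be the largest of
$$h+\langle M_p^{m'}-M_j^{m_W}\rangle_{10\Lambda^{-3}(1+m'/\Lambda)}(u,v)-3w_{m'}$$
over $p\in P$, $m'\ge m_R$ and $u\le v\le t$. Put $K_j=0$ for $j\in Q$. A non-pilot *arm is open* if its level $m_W$ is open and $K_j<x_W$. All these quantities restart in each epoch.

**Lemma 3.1.** We have
$$D^\circ_\kappa(X)-O(w_m)\le D^m_\kappa(X)\le D^\circ_{2\kappa}(X),$$
and $D^{m'}_\kappa(j)\ge D^m_\kappa(j)-O(w_m)$ for $m'\le m+1$. Hence all levels below a closed level are closed, and level $\bar m$ never closes.

*Proof.* The lower bound uses the terms of level $m+1$. In the upper bound, $3w_{m'}$ absorbs the noise. For the second claim, changing $X$ costs $O(w_m)$, and so does moving a term from level $m+1$ to level $m+2$. Finally, $D^\circ_{2\kappa}(j)\le2(h+2T\nu/N)<x_{\bar m}/2$. ∎

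### B. Screening

Ordinary arms are screened at the *scales* $0,\dots,m_S$. A scale is *heavy* if $m<m_Y$ and *light* otherwise. The *excess* of a signal in an epoch is its final value minus the final value of $\rho^-$. Its excess over an interval of epochs is the sum of these.

**Promotion.** At each scale $m$, an arm starts in tier 0. At the end of an epoch it advances to tier at least $n+1\le n_0$ if $U_j^{m,n}$ has excess at least $\theta_{m,n}$ over an interval of epochs spent in tier at least $n$. It moves directly to tier $n_0$ if $U_j^{m,0}$ has excess greater than $2w_{m,0}$ in a single epoch.

**Dismissal.** Arm $j$ is dismissed for good at scale $m$ and all lower scales when one of the following occurs.

- **(D1)** $U_j^{m,0}$ has excess at most $-x_m$ over an interval of epochs.
- **(D2)** $U_j^{m,0}(t)\le\rho^+(t)-x_m$.
- **(D3)** $K_j(t)\ge x_W$.

**Alarms.** Arm $j$ raises an alarm of scale $m$ in each of the following cases.

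- **(A1)** For some $m'\ge m$, it is not dismissed at scale $m'$, and $U_j^{m',n_0}$ has excess at least $x_m$ over an interval of epochs spent in tier $n_0$ of scale $m'$.
- **(A2)** Scale $m$ is heavy, $K_j<x_W$, and the rough signal of $j$ is at least $\rho^++x_m$. In addition, at the start of the epoch, $j$ was in $Q$, or was not dismissed at scale $m_C$, or was in tier $n_0$ of a light scale that it reached before dismissal there.
- **(A3)** Scale $m$ is light, and a term of $D^m_{\rm strong}(\rho^+)$ with $l=j$ is at least $x_m$.

Promotions, dismissals and alarms of an arm depend only on its own signals and those of the pilots.

**Stopping.** Let $\tau_m$ be the time of the first alarm of scale at least $m$. A scale $m<m_S$ stops at $\tau_m$. Scale $m_S$ stops at the end of the epoch containing $\tau_{m_S}$, after that epoch's admissions. A scale is *live for $j$* until it stops or dismisses $j$.

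**Admission.** An ordinary arm is admitted at scale $m$ in either of two ways:

- it reaches tier $n_0$ while it is open and the scale is live for it;
- it is the arm of least label whose alarm attains $\tau_m$.

Light admissions are permanent. A heavy admission is valid as long as the arm has never been dismissed at scale $m_C$ and its level $m_W$ has never closed.

**Lemma 3.2.** If $m$ is light, $t<\tau_m$, and $j$ is not dismissed at scale $m$, then level $m+1$ of $j$ is open. In particular, $j$ is open whenever some scale is live for it and $t<\tau_{m_S}$.

*Proof.* By (A3) and (D2), both $D^\circ_{\rm strong}(\rho^+)$ and $|\rho^+-G_j|$ have stayed below $2x_m$. Linearity and Lemma 3.1 give $D^{m+1}_{\rm weak}(j)\le6x_m<x_{m+1}$. For the last claim take $m=m_S$ and use (D3). ∎

### C. Requests and Selection

The rule requests the following slots of arm $j$.

- The monitor and base slots of its open levels, and always monitor $\bar m+1$.
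- The reference slot, if level $m_R$ is open.
- If $j$ is open, the test slots up to its current tier at each live scale. If it also holds a valid admission, all its test slots.
- The fine slot, if $j$ is open and either lies in $Q$ or held a valid admission at the start of the epoch.
- The rough slot, if $j$ and its level $m_C+1$ are open and, at the start of the epoch, either the fine slot was requested or scale $m_C$ was live for $j$.

Each requested base, rough or fine slot carries an *index*. Within an epoch, indices can only disappear. For such a slot with signal $R$, put
$$\bar R(t)=R(t)-3\omega Nt/T-10w,$$
$$Y^-=\max_{u\le t}(\mu^+-R)(u),\qquad Y^+=\max_{u\le t}(\bar R-\mu^-)(u).$$

There are three *selectors* $\pi=1,2,3$. Selector 1 uses the strong profile and $H_1=0$. Selectors 2 and 3 use the weak profile and $H_2=H_3=H$. The base index of arm $j$ at level $m$ has value
$$\bar R-H_\pi+4\kappa_j\big(\min\{D^m_\kappa(j),x_m\}-x_B\big)_+.\tag{3}$$
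In selectors 1, 2 and 3 respectively, a rough or fine index has value
$$\bar R+c(\min\{Y^-,y\}-1)_+,\qquad \bar R,\qquad \bar R-c\min\{Y^+,y+2w\}.\tag{4}$$
We call the terms added to $\bar R$ *adjustments*.

A selector adds independent Laplace noise of scale $\omega$ to each index. It also adds one common Laplace variable of scale $\omega_{m_B}$ to all base indices. It chooses the arm that owns the largest perturbed value. Let $p_\pi(i)$ be the probability that it chooses $i$.

Let $q(i)$ be the total probability of the requested slots of $i$, and let $\bar q=\sum_iq(i)$. When no requested slot fires, the rule uses a selector and ignores the reward. The selectors have unconditional probabilities $1/3$, $1/3-\bar q$ and $1/3$. Thus $i$ is played with conditional probability
$$f(i)=q(i)+\tfrac13p_1(i)+(\tfrac13-\bar q)p_2(i)+\tfrac13p_3(i).\tag{5}$$

In pathwise statements we also assume that every Laplace variable is at most $\Lambda$ times its scale. This fails with probability $e^{-\Omega(\Lambda)}$. The perturbed $\bar R$ then lies in $[G_j-14w,G_j-7w]$.

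**Lemma 3.3.**

(a) In selector $\pi$, each arm $j$ has a perturbed base index of at least $G_j-H_\pi+2\kappa_jd-x_B/10$. Here $d$ may be $D^\circ_\kappa(j)$, or $x_m/2$ for any $m$ with $D^m_\kappa(j)\ge x_m/2$.

(b) If level $m_C+1$ of $j$ is closed, then $j$ has a perturbed base index of at least $G_j+y$ in every selector.

(c) In selectors 2 and 3, every perturbed base index is at most $X-H+2D^\circ_{\rm strong}(X)$, for any path $X$.

**Lemma 3.4.** Let $X$ be $M_j^m$ or $\rho^+$, and suppose $D^m_{\rm weak}(X;t)<x_m$. Suppose level $m'>m$ of arm $l$ is closed at time $t$. Then $\min_{u\le t}(M_l^{m'}-X)(u)\le-x_{m'}/2$. If $x_{m'}\ge\Lambda^6x_m$, then also $G_l\le X-\Lambda^{-5}x_{m'}$ at times $t$ and $t+1$.

Both lemmas are proved in Appendix B.

### D. Online Implementation

The online rule omits unobserved signals from all maxima and order statistics, using $-\infty$ if too few remain. It requests nothing if the requested probability would exceed $1/3$. A selector with no index chooses arm 1. This takes polynomial time.

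**Proposition 3.5.** On the good event, the online rule has the requests and index values defined above. At most $2\cdot64^{-n}k$ arms reach tier $n$ of a scale while it is live for them. The reference slots, together with all rough, fine and test slots of $Q$ and of arms ever admitted, have total probability at most $1/F$.

The proof is in Appendix C.

## IV. Monotonicity of the Allocation Rule

To *raise* a signal means to add its jump $\Delta$ from some time until the end of that epoch. We first study the effect on the requests, and then the effect on the index values.

### A. Monotonicity of the Requests

**Proposition 4.1.** Raise one signal of a non-pilot arm $i$, and suppose the good event holds before and after. At every time, the set of requested slots of $i$ can only grow, and that of each other arm can only shrink.

*Proof.* Terms (2) that compare an arm with itself are nonpositive. So the deficits of $i$ can only decrease, and those of the other arms can only increase. The paths $\rho^\pm$ do not change.

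Arm $i$ is promoted no later, is dismissed no earlier, and raises its alarms no later. The promotions, dismissals and alarms of the other arms are unchanged. Hence each $\tau_m$ comes no later. Moreover, either $\tau_m$ and the arm chosen at $\tau_m$ are both unchanged, or the chosen arm is now $i$.

An arm $j\ne i$ therefore gains no live scale and no admission, and its admissions expire no later. This proves the claim for $j$.

Arm $i$ can lose a live scale $m$ only through an earlier stop. In that case it is admitted at scale $m$ by the time of the stop. This admission remains valid whenever, in the original run, scale $m$ was live for $i$ or $i$ held a valid admission at that scale. A valid admission provides every slot that a live scale provides. ∎

Pilots affect $\rho^\pm$, so Proposition 4.1 does not cover them. They are protected by the shift $h$. Define the *reduced system* by deleting all rough, fine and test slots of ordinary arms. It does not involve the screening.

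**Lemma 4.2.** For a pilot $i$, the value of (5) equals its value in the reduced system, up to a negligible error.

*Proof.* Fix a selector with profile $\kappa$, and an ordinary arm $j$ with $K_j<x_W$ and $D^{m_W}_\kappa(j)<x_W$. We claim that a base index of $j$ exceeds every index of $i$.

Let $\phi=G_i-G_j$ and $d=-\min_{u\le t}\phi(u)$. Since $w_{m_R}=o(x_W)$, the bound on $K_j$ gives $\phi<0$ throughout, and
$$\phi(t)+10\Lambda^{-3}(\phi(t)+d)\le2x_W-h.$$
Hence $\phi(t)+8\Lambda^{-3}d\le-h/2$.

The shift $h$ closes all levels $m\le m_W$ of $i$ at time 0. For $m>m_W$, split each term of $D_\kappa^m(i)$ at the path $M_j^{m_W}$. This gives $D^m_\kappa(i)\le x_W+2d+O(w_m)$. Since $\kappa_i\le\Lambda^{-3}$, every perturbed index of $i$ is at most $G_j-H_\pi-h/3$. Lemma 3.3(a) proves the claim.

So selectors 2 and 3 can choose $i$, in either system, only when no ordinary arm is open. The two systems then have the same requests. Selector 1 can choose $i$ only when every open ordinary arm $j$ has $D^{m_W}_{\rm strong}(j)\ge x_W$. By Lemma 3.3(a), the deleted indices of such an arm lie below one of its base indices. ∎

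### B. Monotonicity of the Selection Probability

Fix a selector and a set of indices with values $\mathbf z$. Let $p(\mathbf z)$ be its probability of choosing $i$. For a slot $a$ of $i$, let $\mathbf z^a$ be the values after raising signal $a$ in the current epoch.

**Lemma 4.3.** There are numbers $\ell_a$, depending only on the indices and $\mathbf z$, such that $q_a(p(\mathbf z^a)-p(\mathbf z))\ge\ell_a$. Their sum is nonnegative over any set of slots of $i$ that contains all those carrying an index.

*Proof.* The function $p$ increases in the indices of $i$ and decreases in the others. Let $L=\sum_a\partial_ap(\mathbf z)$, summed over the indices of $i$. By translation invariance, the other partial derivatives sum to $-L$.

Suppose a shift of $\mathbf z$ can be absorbed into the Laplace variables while changing their log-density by at most 1. It then changes the probability of every event by a factor of at most $e$. The same holds for every partial derivative of $p$. All shifts below have this property, by the bounds on $\Delta$. Recall that $q_a\Delta_a=\nu$.

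- If $a$ carries an index, that index rises by at least $(1-c)\Delta_a$ and no other value changes. Take $\ell_a=(1-c)\nu\,\partial_ap/e$.
- If $a$ is a monitor slot, only base values change, each by at most $8\Lambda^{-2}\Delta_a$. At worst, those of $i$ fall by this amount and all others rise by it. This shift is absorbed by the common variable and the variables of $i$. Take $\ell_a=-16e\Lambda^{-2}\nu L$.
- If $a$ is a reference slot, each value changes by at most $c\Delta_a$. This is no worse than lowering all indices of $i$ by $2c\Delta_a$. Take $\ell_a=-2ec\nu L$.

Other slots do not affect the values, so take $\ell_a=0$ for them. There are at most $\Lambda$ monitor slots, and $(1-c)/e>2ec+16e/\Lambda$. ∎

**Theorem 4.4.** Changing $r_s(i)$ from 0 to 1 lowers $\Pr(I_t=i)$ by a negligible amount at most.

*Proof.* Let $t>s$, and condition on the history before round $s$. The observations differ only if a requested slot $a$ of $i$ fires in round $s$. With reward 0, the run continues as if no slot had fired. Call this the null run; its law does not depend on $a$. With reward 1, signal $a$ is raised.

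For each $a$, couple the two continuations as follows. In every round, give disjoint firing intervals to the slots requested by either run. This is possible because their total probability is at most $2/3$. Let all other slots fire independently, with the same outcome in both runs. The signals of the two runs then differ only by the raise.

Expression (5) increases when requested slots of $i$ are added, and when those of other arms are removed. It also increases in each $p_\pi(i)$. For a non-pilot $i$, Proposition 4.1 therefore lets us bound $f(i)$ in the raised run from below by using the requests of the null run with the raised values. For a pilot, do the same in the reduced system, using Lemma 4.2. Its requests depend only on open levels, so they are ordered in the same way.

If $s$ and $t$ lie in different epochs, the values do not change and we are done. Otherwise, every slot that carries an index in round $t$ was requested in round $s$. Apply Lemma 4.3 to each selector. The numbers $\ell_a$ and the selector weights are determined by the observed null run, so the expectations of their products do not depend on the coupling. Summing over $a$ proves the theorem. ∎

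## V. Regret of the Allocation Rule

### A. Accounting within an Epoch

Let $\Psi_\pi(t)$ be the expectation, over the Laplace variables, of the largest perturbed index in selector $\pi$. Then $-14w_f\le\Psi_\pi(0)\le0$. In this section we suppress negligible errors.

Pass from time $t-1$ to time $t$ in two steps. First update the $\bar R$. Then update the adjustments and remove the indices that are no longer requested. Let $J_\pi(t)$ be the decrease of $\Psi_\pi$ in the second step. For an epoch define
$$A_\pi=\Psi_\pi({\rm end})-\Psi_\pi(0)\quad(\pi=1,2),\qquad A_3=\Psi_3({\rm end})-\Psi_3(0)+\sum_tJ_3(t),$$
and let $A=(A_1+A_2+A_3)/3$.

The *cost* of a slot of arm $j$ is $q$ times the total increment of $\Psi_2-G_j$ over its requested rounds. Let $\mathcal C$ be the sum of all costs.

**Lemma 5.1.** We have $J_\pi\ge0$. The expected total reward is at least $\mathbb E[\sum_eA^{(e)}-\mathcal C]$, where $A^{(e)}$ is the value of $A$ in epoch $e$.

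*Proof.* Let $p_a$ be the probability that index $a$ is the largest. A jump of $\Delta$ raises $\Psi_\pi$ by at most
$$p_a\omega(e^{\Delta/\omega}-1)\le p_a\Delta(1+\Delta/\omega).$$
So the jumps contribute, in expectation, at most the selector's reward plus $\sum_ap_a\nu\Delta_a/\omega_a$.

Each $\bar R$ also drifts down by $3\nu\Delta/\omega$ per round. With probability at least $2/3$ no index jumps. By convexity, the drift then lowers $\Psi_\pi$ by at least $\sum_a(p_a/2)\,3\nu\Delta_a/\omega_a$. The expected increase in the first step is therefore at most the selector's reward.

To show $J_\pi\ge0$, it suffices that an index whose adjustment increases is not the largest afterwards. Suppose the adjustment in (3) increases, so that $D=D^m_\kappa(j)>x_B$ is attained at the current time by some arm $l$. Then
$$G_l-G_j\ge D/2-2w_m-2\kappa_lD^\circ_\kappa(l).$$
By Lemma 3.3(a), $l$ has an index of at least $G_j-H_\pi+D/2-2w_m-x_B/10$. The index in question is smaller, since it is at most $G_j-H_\pi-7w_m+4\kappa_jD$.

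If the first adjustment in (4) increases, its index is at most $\mu^+-1$. The best arm of $Q$ has an index of at least $\mu^+-15w_f$, either its fine index or the one in Lemma 3.3(b). No other adjustment can increase.

Weighting the selectors as in (5) and adding the rewards of the slots gives the claim. ∎

Let $g=A-\rho^-({\rm end})$ be the *gain* in an epoch.

**Lemma 5.2.** The following hold at the end of each epoch.

(a) For every arm, $A\ge G_j-2H+\frac23\kappa_jD^\circ_{\rm strong}(j)$, with $\kappa$ the strong profile.

(b) Suppose $j$ starts the epoch with a rough or fine index of accuracy $w$, and $K_j<x_W$. Then
$$A-G_j\ge\tfrac16\max_\pi(A_\pi-G_j)_+-O(w).$$

(c) $g\ge\frac16\max_\pi(A_\pi-\rho^-)_+-O(w_f)$.

(d) Outside an event of probability $O(\Lambda^4/F)$, the following holds for an absolute constant $\gamma>0$. If $\tau_m$ lies in this epoch, no higher scale has its $\tau$ there, and $\tau_m$ is attained by (A2) or (A3), then $g\ge2\gamma32^m-O(1)$.

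The proof is in Appendix D.

Let $*$ be a best arm, and let $D_e$ be the final value of $D^\circ_{\rm strong}(*)$ in epoch $e$.

**Lemma 5.3.** Suppose a slot of $j$ is requested from time $u$ to time $v$ in epoch $e$.

(a) If level $m$ of $j$ is open at time $v-1$, the cost is at most $q(2D_e+3x_m+2H\mathbf 1_{u>0})$.

(b) If $u=0$, and by time $v-1$ neither $\tau_m$ nor a dismissal of $j$ at scale $m$ has occurred, the cost is $O(qx_m)$.

*Proof.* For (a), Lemma 3.3 gives $G_j-2H\le\Psi_2\le G_*+2D_e$. The open level gives $G_*(v)-G_j(v)\le2x_m$.

For (b), (D2) gives $G_j\ge\rho^+-O(x_m)$. If $m$ is light, (A3) and Lemma 3.3(c) bound all indices by $\rho^++O(x_m)$. If $m$ is heavy, they bound the base indices by $\rho^+-H+O(y)\le\rho^+$. Every owner of a rough or fine index is then eligible for (A2), so these indices are at most $\rho^++O(x_m)$. ∎

### B. Paying for the Loss of Precision

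Let $g_e$ be the gain in epoch $e$, and let $a_e=(G_*-\rho^-)({\rm end})$. Define the total surplus and the largest surplus over an interval of epochs by
$$S=\sum_e(g_e-a_e),\qquad \Gamma=\max_I\sum_{e\in I}(g_e-a_e)\ge0.$$

Let $\eta_j^{m,n}$ be the largest absolute error of $U_j^{m,n}$ summed over an interval of epochs. For ordinary $*$, put
$$Z_m=\sigma_m+\sum_{n<n_0}(\theta_{m,n}+\eta_*^{m,n})\quad(m\le m_S),\qquad Z_{m_S+1}=\sigma_{m_S+1}.$$
Let $\Xi=\sum_m(Z_m-\gamma32^m/1000)_+$. Appendix A gives $\mathbb EZ_m^6=O(16^{6m})$. Hence $\mathbb E\,\Xi=O(\sum_m16^{6m}/32^{5m})=O(1)$.

Call a run *regular* if $*$ is ordinary and always open, and the exception in Lemma 5.2(d) does not occur.

In a regular run, let $I$ be an interval of epochs at whose end scale $m$ is live for $*$ and $*$ is below tier $n_0$. Then
$$\sum_{e\in I}a_e\le Z_m.\tag{6}$$
Indeed, the epochs spent in tier $n$ without promotion contribute at most $\theta_{m,n}+\eta_*^{m,n}$. Each of the at most $n_0$ promotion epochs contributes at most $3w_{m,0}$, because direct promotion did not occur.

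Say that scale $m$ is *paid for* if $Z_{m+1}\le\Gamma/10+O(\Xi+1)$. By the definition of $\Xi$, this holds whenever
$$\Gamma\ge\gamma32^{m'}-Z_{m'}-Z_m-O(1)\quad\text{for some }m'\ge m.\tag{7}$$
We take $\gamma$ small enough for all uses of (7) below.

**Lemma 5.4.** In a regular run, suppose $*$ is dismissed at scale $m$. If $m\ge m_C$, or if the scale was live for $*$ at the start of that epoch, then all scales up to $m$ are paid for.

*Proof.* The dismissal comes from (D1) or (D2) at some scale $m'\ge m$. Under (D1), an interval has $\sum a_e\le-x_{m'}+Z_{m'}$. Since $g_e\ge-O(w_f)$, (7) follows.

Under (D2), (G2) shows that an arm of $Q$ was ahead of $*$ by at least $x_{m'}/2$. If $m'\ge m_C$, Lemma 5.2(a) gives (7). Otherwise $*$ started the epoch with a rough index. For light $m'$, Lemma 3.3(a) gives $A_1-G_*\ge\Lambda^{-2}x_{m'}/2$. For heavy $m'$, the first adjustment in (4), or Lemma 3.3(b), gives $A_1-G_*\ge cx_{m'}/2-O(1)$. Lemma 5.2(b) then gives (7), since $2^{m'}\ge\Lambda^5$ for light scales. ∎

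**Proposition 5.5.** In a regular run, $S\ge\Gamma/2-O(\Xi+1)$.

*Proof.* Let $e^*$ be the first epoch in which $*$ receives an admission that stays valid, and put $e^*=N+1$ if there is none. Let $m^*$ be the least scale that is live for $*$, with $*$ below tier $n_0$, through all epochs before $e^*$. If there is none, put $m^*=m_S+1$.

We claim that every interval has surplus at least $-2Z_{m^*}-O(1)$. If $m^*=m_S+1$, this follows from Lemma 5.2(a) and (1). Otherwise split the interval at $e^*$.

- Before $e^*$, use (6) and Lemma 5.2(c).
- In epoch $e^*$, the loss is $O(1)$ if $m^*\le m_C$, because $*$ has a rough index. Otherwise it is at most $2H\le Z_{m^*}$.
- After $e^*$, arm $*$ has a fine index, and Lemma 5.2(b) applies.

Thus $S\ge\Gamma-4Z_{m^*}-O(1)$. Since $Z_0=O(\Xi+1)$, it remains to show that $m=m^*-1$ is paid for when $m^*>0$.

If $*$ received an admission before $e^*$ at a scale at least $m$, that admission expired. So it was heavy, $*$ was dismissed at scale $m_C>m$, and Lemma 5.4 applies.

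Otherwise scale $m$ ceased to be live for $*$ in an epoch $e<e^*$, and $*$ started that epoch below tier $n_0$. If $*$ was dismissed at scale $m$ in that epoch, Lemma 5.4 applies again. So suppose the scale stopped, and let $m'\ge m$ be the largest scale with $\tau_{m'}$ in epoch $e$.

Some interval ending at $e$ has total gain at least $2\gamma32^{m'}-O(1)$. For (A2) and (A3), this is Lemma 5.2(d). For (A1), the alarming arm had a fine index in every epoch of its interval, by Lemma 3.2. Lemma 5.2(b) and (1) then give total gain at least $x_{m'}-O(1)$.

We also have $a_e\le\gamma32^{m'}$. Otherwise direct promotion would have admitted $*$ at scale $\min\{m'+1,m_S\}$ by the end of epoch $e$, a case already treated. Applying (6) to the rest of the interval gives (7). ∎

### C. The Regret Bound

**Theorem 5.6.** The expected regret is $O(1)$ in scaled units, that is, $O(\sqrt{kT})$.

*Proof.* By Lemma 5.1, the regret is at most $\mathbb E[\mathcal C-S+Nh\mathbf 1_{*\in P}]$. Split $\mathcal C=\mathcal C_1+\mathcal C_2$, where $\mathcal C_1$ covers:

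- all monitor, base and reference slots;
- all other slots of $Q$ and of arms ever admitted;
- for each remaining arm, the last requested epoch of its rough slot and of its test slots at scale $m_S$.

Lemma 5.3(a) and Proposition 3.5 give
$$\mathcal C_1\le O(1)+O(\Lambda^{-38}/N)\sum_eD_e+O(\Lambda^{-68})\max_eD_e.\tag{8}$$

Each slot in $\mathcal C_2$ belongs to a scale, with rough slots assigned to $m_C$. It is requested during one interval, and Lemma 5.3(b) applies in each of its epochs. The slots of scale $m$ have total probability at most $4\beta_m$. In particular, $\mathcal C_2=O(N\sum_m\beta_mx_m)=O(N)$. With Lemma 5.2(a), this gives
$$\mathcal C-S\le O(NH)-\tfrac12\Lambda^{-3}\sum_eD_e.\tag{9}$$

*Runs that are not regular.* Let $l^\dagger$ maximize $\langle G_l-G_*\rangle_{\Lambda^{-2}}(u,v)$ over all arms, epochs and times, computed without pilot shifts. This arm is determined by the reward table.

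Consider the event that $*\in P\cup Q$, or $l^\dagger\in P$, or the exception in Lemma 5.2(d) occurs. It has probability $O(\Lambda^4/F)$. By (9), it contributes $O(Nh\Lambda^4/F)=O(1)$.

Outside this event, a run fails to be regular only if $*$ closes in some epoch. Then some $D_e$ is at least $x_S$. This follows from Lemma 3.1 if level $m_W$ closes, and from the choice of $l^\dagger$ if $K_*\ge x_W$. The right side of (9) is then negative.

*Regular runs.* Lemma 5.2(a) gives $\sum_eD_e=O(\Lambda^2(\Gamma+NH))$ and $\max_eD_e=O(\Lambda^2(\Gamma+H))$. By (8), $\mathcal C_1\le\Gamma/10+O(1)$.

If $*$ is ever dismissed at scale $m_S$, Lemma 5.4 gives
$$\mathcal C_2=O(N)\le Z_{m_S+1}\le\Gamma/10+O(\Xi+1).$$
Suppose it is not. Fix a slot of arm $j$ at scale $m$. Let $m'\ge m$ be the least scale at which $*$ is not dismissed before the epoch of $\tau_m$. By Lemma 5.4,
$$Z_{m'}\le Z_m+\Gamma/10+O(\Xi+1).$$

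Remove the slot's last epoch and the epoch in which $*$ reaches tier $n_0$ of scale $m'$. Each costs $O(qx_m)$. At most two intervals remain. On each of them, (6) or the absence of an alarm (A1) gives
$$\sum a_e\le Z_{m'}+x_m+1,\qquad\text{so}\qquad \sum g_e\le\Gamma+Z_{m'}+x_m+1.$$
Lemma 5.2(c) gives $A_2-\rho^-\le6g_e+O(w_f)$ in each epoch. The absence of (D1) gives $\sum(\rho^--G_j)\le x_m+\eta_j^{m,0}$. Hence the slot costs at most
$$q\big(14\Gamma+O(Z_m+x_m+\Xi+\eta_j^{m,0})\big).$$

Sum over the slots of scale $m$. By the tier counts and the Cauchy–Schwarz inequality, the $\eta$ terms total
$$O\Big(\beta_m\sum_n4^n8^{-n}\Big)\Big(\frac1k\sum_j(\eta_j^{m,0})^2\Big)^{1/2},$$
which has expectation $O(\beta_m\sigma_m)$. Also $\sum_m\beta_m(x_m+\sigma_m)=O(1)$. For small $\beta_0$, it follows that $\mathcal C_2$ is at most $\Gamma/10$ plus a nonnegative variable of expectation $O(1)$.

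Proposition 5.5 absorbs the terms in $\Gamma$, which completes the proof. ∎

Theorem 2.4 follows from Lemma 2.6 and Theorems 4.4 and 5.6.

## VI. Conclusion

We showed that the minimax regret of monotone adversarial bandits is $\Theta(\sqrt{kT})$ when $k$ and $T/k$ exceed a fixed power of $\log T$. In this range, monotonicity and ex-post truthfulness in expectation cost only a constant factor in regret.

Two ranges remain open. When $k$ is polylogarithmic in $T$, the rule of [5] is within a factor $O(\sqrt{\log\log T})$ of optimal. When $T/k$ is polylogarithmic, single observations are too large for our estimates. A simpler rule with practical constants would also be of interest.

## Appendix A

For mutually exclusive indicators $\chi_a$ with probabilities $q_a$, and numbers $|\lambda_a|\le1$,
$$\mathbb E\exp\sum_a\lambda_a(\chi_a-q_a)\le\exp\sum_aq_a\lambda_a^2.\tag{10}$$

Apply (10) to one slot, with its error multiplied by $\pm1/\omega$. Over an epoch the exponents on the right sum to at most 2. The maximal inequality for nonnegative supermartingales gives failure probability at most $2e^{2-\Lambda}$. A union bound proves (G1).

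For a test slot, multiply the error by $\pm2^n/\sigma_m$. Over the whole horizon the exponents sum to at most 1. So $2^n\eta_j^{m,n}/\sigma_m$ has an exponential tail with absolute constants. This gives the moment bounds used in Section V.

For (G3), fix $b$ arms and a sign for each. Stop each arm's accumulated error when it first crosses $\theta_{m,n}/4$ with that sign. Requested slots are exclusive, so (10) applies jointly. The probability that some $b$ arms all cross is at most
$$\big((2ek/b)\exp(1-C_1(4/3)^n/4)\big)^b.$$
For $b=\lceil64^{-(n+1)}k\rceil$ and large $C_1$, this is at most $e^{-b}\le e^{-\Lambda}$.

At a fixed time, the ranking in (G2) is deterministic. Each of its assertions is a Chernoff bound for sampling without replacement, and a union bound over times applies.

Fixing the firings of one round changes each error by at most one jump. This affects only the constants above. ∎

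## Appendix B

*Proof of Lemma 3.3.* Let $m_0$ be the least level with $D:=D^{m_0}_\kappa(j)<x_{m_0}$. This level is open. If $m_0=m_B$, then $d\le2x_B$ and (a) is immediate.

Otherwise Lemma 3.1 gives $D\ge x_{m_0}/128$, so $\kappa_jD\ge14w_{m_0}$. The perturbed index is therefore at least $G_j-H_\pi+3\kappa_jD-4\kappa_jx_B$. Lemma 3.1 also gives $3D\ge2d$ for either choice of $d$. This proves (a).

Part (b) follows because $\Lambda^{-4}x_C\ge2H$.

For (c), consider an index of arm $l$. Put $\kappa=\Lambda^{-4}$, $\phi=G_l-X$, $d=(-\min_u\phi(u))_+$ and $E=D^\circ_{10\kappa}(X)\le D^\circ_{\rm strong}(X)$. Linearity gives $D^\circ_{2\kappa}(l)\le2E+2d$. So the perturbed index is at most
$$X-H+\phi(t)+8\kappa d+8\kappa E.$$
The definition of $E$ gives $\phi(t)+10\kappa d/(1+10\kappa)\le E$, which proves (c). ∎

*Proof of Lemma 3.4.* Put $\phi=M_l^{m'}-X$. Take a term that closed level $m'$ of $l$, and subtract the same term computed against $X$. The latter is below $x_m$. So for some $\kappa'\le2\Lambda^{-4}$ and $u\le v\le t$,
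$$\langle-\phi\rangle_{\kappa'}(u,v)>x_{m'}-x_m.$$
Also $\phi(u)\le x_m+3w_{m'}$. Hence $\phi(v)\le-x_{m'}/2$.

Now use the term of $l$ against $X$ at level $m'$ and times $(v,t)$. It is below $x_m$. When $x_{m'}\ge\Lambda^6x_m$, this gives $\phi(t)\le-\Lambda^{-4}x_{m'}/4$. The last claim follows from (G1), because $X$ is nondecreasing and $G_l$ grows by at most $\nu$ per round. ∎

## Appendix C

We prove Proposition 3.5 by induction on time.

*Deficits.* A deficit of level $m$ is needed only until it reaches $x_m$. Consider an omitted term (2) of arm $l$ and level $m'$, with $u$ chosen optimally, and put $\phi=M_l^{m'}-X$. If the term is positive, Lemma 3.4 implies $\phi(v)-\phi(u)\ge x_{m'}/4$. The term of the same arm at level $m'+1$ is then larger by at least
$$\Lambda^{-5}x_{m'}/4-O(w_{m'})>0.$$
Repeating this step reaches an observed level. So omissions change neither the needed deficits nor the first alarms (A3). The same argument covers $K_j$ while $j$ is open, because $h\le x_R/8$.

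*References.* Up to time $\tau_{m_S}$, Lemma 3.4 puts every omitted pilot strictly below $\rho^+$. So $\rho^+$ is computed exactly.

Every other use of $\rho^\pm$ or $\mu^\pm$ compares it with a signal of an arm that was open at the preceding time. By Lemma 3.4, each omitted reference signal is more than $\Lambda^{164}$ below that signal. If an omission changes the reference value, then both versions are this far below. In both versions, promotion and alarm tests then succeed, (D2) fails, $Y^+$ exceeds its cap, and $Y^-$ is unaffected. A shortest interval satisfying (D1) cannot contain an epoch with so large an excess. Thus no decision changes.

*Test and rough signals.* By Lemma 3.2, the needed test signals are requested while their scale is live. The only exception is the last epoch of scale $m_S$, where a closed arm cannot be admitted by promotion. A valid heavy admission keeps all test signals requested, so its expiry is observed. Before the first light alarm, Lemma 3.4 shows that an arm with level $m_C+1$ closed cannot satisfy (A2). All other arms eligible for (A2) have their rough slots requested.

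*Capacity.* By (G2), at most $2Nk/F^4\le k/F^3$ arms ever finish an epoch above the $F$th pilot. Every other arm has $G_j-\rho^-\le w_f$ at the end of each epoch. Such an arm is never promoted directly. It passes test $n$ only if its error changes by at least $\theta_{m,n}/2$. Since $F^3=64^{n_0}$, (G3) gives the tier counts.

Thus $O(\Lambda k/F^3)$ arms are admitted or lie in $P\cup Q$. Each has total intensity $O(F)$, which gives the bound $1/F$. The remaining requests have total probability at most $4\beta_0+o(1)<1/3$. ∎

## Appendix D

We prove Lemma 5.2. We first record the effect of the last adjustment in (4).

**Claim.** Suppose no base index is the largest in selector 3 up to time $v$. Then every rough or fine index present at time $v$ satisfies
$$\sum_{t\le v}J_3(t)\ge c\min\{y,\ Y^+(v)-2w\}.\tag{11}$$

*Proof.* Fix the Laplace variables $\xi_a$, using the same values at all times. Let $\Theta(t)$ be the running maximum of $(1-c)Y_a^++\xi_a$ over the rough and fine indices while they are present. Then $\Theta(0)\le0$.

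Consider times before any present index reaches its cap $y+2w_a$. All perturbed rough and fine indices are at most $\mu^-+\Theta$. When $\Theta$ increases by $\delta$, the index responsible equals $\mu^-+\Theta$, so it is the largest. Its adjustment has just fallen by at least $c\delta/(1-c)$. The maximum therefore fell by at least this amount in the second step.

Just before any index reaches its cap, we have $\Theta\ge(1-c)y$. Summing over time and averaging over the $\xi_a$ proves (11). ∎

**Part (a).** This follows from Lemma 3.3(a), $\Psi_\pi(0)\le0$ and $J_3\ge0$.

**Part (b).** Put $u_\pi=A_\pi-G_j$. If the index disappears, all $u_\pi$ are nonnegative by Lemma 3.3(b). Otherwise $u_1,u_2\ge-O(w)$ and $u_3\ge-y$.

If $D^\circ_{\rm strong}(j)<H/3$, Lemma 3.3(c) keeps all base indices of selector 3 below this index. Then (11) cancels its adjustment, so $u_3\ge-O(w)$. If $D^\circ_{\rm strong}(j)\ge H/3$, Lemma 3.3(a) gives $u_1\ge2y$. In both cases,
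$$u_1+u_2+u_3\ge\tfrac12\max_\pi(u_\pi)_+-O(w).$$

**Part (c).** Apply (b) to the best arm of $Q$ and use (G2).

**Part (d).** By (c), it suffices to bound one $A_\pi-\rho^-$ from below. Let $v=\tau_m$.

Suppose the alarm is (A3). By (G2), some $j\in Q$ ranks below the $\Lambda$th pilot at time $v$ and above the $F$th pilot at the end of the epoch. Split the alarming term at $M_j^m$. Using $G_j(v)\le\rho^+(v)+w_f$ and $\rho^+(u)-G_j(u)\le D^\circ_{\rm strong}(j)+w_f$, we obtain
$$x_m\le D^m_{\rm strong}(j)+2\Lambda^{-2}D^\circ_{\rm strong}(j)+O(w_m).$$
So Lemma 3.3(a) applies with some $d\ge x_m/2$. It gives $A_1-\rho^-\ge\Lambda^{-2}x_m/2\ge32^m$.

Suppose the alarm is (A2). The screening does not depend on $Q^-$. By (G2), except with probability $O(\Lambda^3/F)$ per scale, no arm of $Q^-$ ranks above the $\Lambda$th pilot at time $v$. Then $\mu^-(v)\le\rho^+(v)+2w_f$, so the alarming arm's rough index has $Y^+\ge x_m-O(1)$.

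No light alarm has occurred. By Lemma 3.4, this rough index is present, and so is the fine index of the currently best arm of $Q$ at each time up to $v$. By Lemma 3.3(c), the base indices are at most $\rho^+-H+4y$, which is below that fine index. So (11) gives $\sum_tJ_3(t)\ge cx_m-O(1)$.

At the end of the epoch, some $j\in Q^-$ has $G_j\ge\rho^--w_f$. Its fine index has $Y^+\le0$. If that index has disappeared, Lemma 3.3(b) applies. In either case $\Psi_3({\rm end})\ge\rho^--O(w_f)$, and hence $A_3-\rho^-\ge cx_m-O(1)$. ∎

## References

[1] M. Babaioff, R. Kleinberg, and A. Slivkins, "Truthful mechanisms with implicit payment computation," *J. ACM*, vol. 62, no. 2, 2015.

[2] M. Babaioff, Y. Sharma, and A. Slivkins, "Characterizing truthful multi-armed bandit mechanisms," *SIAM J. Comput.*, vol. 43, no. 1, 2014.

[3] N. Devanur and S. Kakade, "The price of truthfulness for pay-per-click auctions," in *Proc. ACM EC*, 2009.

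[4] A. Slivkins, "Monotone multi-armed bandit allocations," in *Proc. COLT*, 2011, pp. 829–834.

[5] "Optimal ex-post monotone allocation in adversarial multi-armed bandits," arXiv:2612.32604, 2026.

[6] N. Collina, V. Gupta, and A. Roth, "Repeated contracting with multiple non-myopic agents: Policy regret and limited liability," arXiv:2402.17108, 2024.

[7] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire, "The nonstochastic multiarmed bandit problem," *SIAM J. Comput.*, vol. 32, no. 1, 2002.

[8] J.-Y. Audibert and S. Bubeck, "Minimax policies for adversarial and stochastic bandits," in *Proc. COLT*, 2009.

[9] E. Even-Dar, S. Mannor, and Y. Mansour, "Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems," *J. Mach. Learn. Res.*, vol. 7, 2006.

[10] E. S. Page, "Continuous inspection schemes," *Biometrika*, vol. 41, 1954.

[11] P. Auer and C.-K. Chiang, "An algorithm with nearly optimal pseudo-regret for both stochastic and adversarial bandits," in *Proc. COLT*, 2016.

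[12] A. Kalai and S. Vempala, "Efficient algorithms for online decision problems," *J. Comput. Syst. Sci.*, vol. 71, no. 3, 2005.

[13] J. Abernethy, C. Lee, and A. Tewari, "Fighting bandits with a new kind of smoothness," in *Proc. NeurIPS*, 2015.
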